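\documentclass[a4paper,10pt]{article}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prp}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}

\def\R{\mathbb{R}}
\def\C{\mathbb{C}}
\def\Z{\mathbb{Z}}
\def\E{\mathrm{E}}
\def\M{\mathsf{M}}
\def\cR{\mathcal{R}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Confidence regions for quantum Gaussian states with unknown number parameter: Quantum analogues of Student's disc and the $F$ ellipsoid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study confidence regions for the means of quantum Gaussian (displaced thermal) states whose common number parameter $N$ is unknown. The parameter of interest is a real linear parameter of even dimension in a linear model with at least one residual mode, and all collective measurements are allowed. We determine the least $\kappa$ for which a confidence region can have, at every $N$, an expected volume no larger than that of the classical $F$ ellipsoid at variance $N+\kappa$. For the complex mean of $n\ge2$ copies at level $1-\alpha$, the answer is $\kappa=(1+\alpha^{1/(n-1)})/2$, and an explicit disc attains it. In this case the usual heterodyne procedure gives $1$, while the quantum $t$ tests of Kumagai and Hayashi correspond to $1/2$ as $N\to\infty$ and hence cannot be inverted. For two-dimensional parameters, we also find the exact minimum of the expected area at each $N$, in the worst case over the mean, and show that no region attains it at two values of $N$.
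\end{abstract}

\section{Introduction}

An experimenter who calibrates a source of light usually has to report its amplitude together with an error region, and the thermal noise of the source is rarely known in advance. In classical statistics this task needs no theory beyond hypothesis testing. One applies the $t$ test or the $F$ test to every candidate value of the mean and reports the values which are accepted. The result is Student's interval or the $F$ ellipsoid \cite{LR}. By the identity of Ghosh \cite{Gh} and Pratt \cite{Pr}, the expected volume of the region is the integral of the type II error probabilities, so optimal tests give optimal regions \cite{Hoo}.

Kumagai and Hayashi \cite{KH} constructed quantum $\chi^2$, $t$ and $F$ tests for the quantum Gaussian states $\rho_{\theta,N}$ and proved their optimality. Their $t$ test of a candidate value $\theta_0$ shifts the state by $-\theta_0$ and counts photons. Different candidates therefore call for different measurements, and the classical passage from tests to regions is not available. In this paper, we ask what takes the place of Student's region, and how much volume is lost because one measurement must serve all candidates.

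Confidence regions have been studied in quantum tomography \cite{CR,BK}, and finite-sample regions near a known point of a finite-dimensional model were recently given in \cite{Ning}. Two works are closest to our problem. Walter and Renes \cite{WR} derived general lower bounds on the volume from binary hypothesis testing. Their argument drops the requirement that the tests for different candidates come from one measurement. Yang, Chiribella and Hayashi \cite[Section 8]{YCH} found optimal tail probabilities of covariant measurements in Gaussian shift models, where the covariance is known. When $N$ is unknown, the combination of heterodyne and number measurements used below was introduced by Hayashi \cite{Hay} for point estimation. To our knowledge, optimal confidence regions have not been determined in this case.

We measure a region by its \emph{added noise}. This is the least amount which must be added to $N$ so that the expected volume of the classical region bounds that of the given region for all parameter values. Our main result (Theorem \ref{main}) concerns real linear parameters of even dimension $2d$, with $\nu\ge1$ residual modes available for estimating $N$. The minimum added noise over all measurements is
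\[
\frac12+\frac{\bar c}{2(1+t)} .
\]
Here $\nu t/d$ is the upper $\alpha$ point of the $F$ distribution with $(2d,2\nu)$ degrees of freedom, and $\bar c\in[0,1]$ is the mean size of the commutators of the quadratures to be estimated. The formula is exact for every $\nu$ and every level. Table \ref{t1} shows the case of the complex mean of $n$ copies, where $d=\bar c=1$.

\begin{table}[htb]
\begin{center}
\begin{tabular}{|l|l|c|}\hline
Procedure & Expected area $\times\, n/\pi$ & Section\\ \hline\hline
Student's disc, classical data of variance $N$ & $\nu tN$ & 3.1\\ \hline
Quantum $t$ tests (integrated type II error) & $\nu t(N+\frac12)+O(1/N)$ & 7\\ \hline
Min-max quantum confidence disc & $\nu t\big(N+\frac12(1+\alpha^{1/\nu})\big)$ & 5.1\\ \hline
Student's disc after heterodyne measurement & $\nu t(N+1)$ & 6\\ \hline
\end{tabular}
\end{center}
\caption{The mean of $\rho_{\theta,N}^{\otimes n}$ at level $1-\alpha$, with $\nu=n-1$ and $t=\alpha^{-1/\nu}-1$. The second row is not realized by any confidence region.}
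\label{t1}
\end{table}

There are two difficulties. First, the measurement is arbitrary and the region must be valid for all $N$ at once. We reduce every region to a single sequence of volumes indexed by a photon count. The analytic input is the majorization theorem of Giovannetti, Holevo and Mari \cite{GHM}, which extends that of Lieb and Solovej \cite{LS}; see also \cite{NT}. Second, the reduced problem involves both exponential and geometric random variables, and so lacks the scale invariance behind Student's argument. We replace this invariance by an elimination procedure which reproduces the classical $F$ probabilities exactly for every $N$.

Section 2 describes the model, and section 3 formulates the problem and states the reduction theorem. Section 4 contains the classical part of the argument. The optimal regions are derived in section 5. They are compared with the heterodyne procedure in section 6 and with the quantum $t$ test in section 7. Section 8 concludes, and the appendix proves the reduction theorem.

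\section{Quantum Gaussian states and linear parameters}

Let $|z)$ be the coherent vector with amplitude $z\in\C$. For $N>0$, we put
\[
g_N(z):=\frac{1}{\pi N}e^{-|z|^2/N},\qquad
\rho_{\mu,N}:=\int_\C g_N(z-\mu)\,|z)(z|\,dz,\qquad x_N:=\frac{N}{N+1}.
\]
The heterodyne measurement $\pi^{-1}|z)(z|\,dz$ on $\rho_{\mu,N}$ has the outcome density $g_{N+1}(z-\mu)$. The state $\rho_{0,N}=(1-x_N)\sum_kx_N^k|k\rangle\langle k|$ is diagonal in the number basis, and its photon number is geometric with mean $N$. For $\mu\in\C^m$, we write $\rho_{\mu,N}:=\bigotimes_{l=1}^m\rho_{\mu_l,N}$.

Our model is
\begin{equation}\label{model}
\{\rho_{\mu,N}\otimes\rho_{0,N}^{\otimes\nu}\}_{\mu\in\C^m,\,N>0}\qquad(\nu\ge1),
\end{equation}
and we call the last $\nu$ modes \textbf{residual}. Every unitary transformation of the mean vector can be realized by beam splitters and phase shifters. Hence (\ref{model}) covers all models in which the mean vector of $m+\nu$ modes ranges over a complex subspace of dimension $m$. For example, the concentrating operator \cite{Hay,KH} transforms $\rho_{\theta,N}^{\otimes n}$ into $\rho_{\sqrt n\theta,N}\otimes\rho_{0,N}^{\otimes(n-1)}$.

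The parameter of interest is a surjective real linear map $\theta:\C^m\to\R^{2d}=\C^d$. An invertible linear change of $\theta$ multiplies all volumes by the same constant. By orthonormalization and the normal form of a real antisymmetric matrix, we may therefore assume that
\[
\theta_j(\mu)=\re\langle e_j,\mu\rangle+i\re\langle f_j,\mu\rangle\qquad(j=1,\dots,d),
\]
where $e_1,f_1,\dots,e_d,f_d$ are orthonormal for $\re\langle\cdot,\cdot\rangle$ and
\begin{equation}\label{frame}
\im\langle e_j,e_l\rangle=\im\langle f_j,f_l\rangle=0,\qquad \im\langle e_j,f_l\rangle=c_j\delta_{jl},\qquad 0\le c_j\le1 .
\end{equation}
The inner product is antilinear in its first argument. We set
\[
s_j:=\frac{1+c_j}{2},\qquad \Pi(N):=\prod_{j=1}^d(N+s_j),\qquad \bar c:=\frac1d\sum_{j=1}^dc_j .
\]

With the annihilation operators $a_l$, the quadratures $X(h):=\frac12\sum_l(\bar h_la_l+h_la_l^*)$ satisfy
\begin{equation}\label{ccr}
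[X(h),X(h')]=\tfrac i2\im\langle h,h'\rangle,\qquad
\Tr\rho_{\mu,N}e^{iX(h)}=e^{i\re\langle h,\mu\rangle-(N+\frac12)|h|^2/4}.
\end{equation}
Thus all $c_j$ vanish when $\theta$ consists of the means of commuting quadratures. All $c_j$ equal $1$ when $\theta$ is complex linear, as for the mean of one sample or the difference of the means of two samples.

\begin{lem}\label{meas}
There is a measurement on the model $(\ref{model})$ with independent outcomes $Z_1,\dots,Z_d$, $K_1,\dots,K_\nu$ such that $Z_j$ has the density $g_{N+s_j}(z-\theta_j(\mu))$ and $K_l$ is geometric with mean $N$.
\end{lem}

\begin{proof}
Let $K_l$ be the photon number of the $l$-th residual mode. Following the standard construction \cite{Hol}, add $d$ vacuum modes with quadratures $X_j,X_j'$ satisfying $[X_j,X_j']=i/2$. The $2d$ observables $X(e_j)+\sqrt{c_j}X_j$ and $X(f_j)-\sqrt{c_j}X_j'$ commute. By (\ref{ccr}), their outcomes are independent Gaussian variables with variance $(N+s_j)/2$ and means $\re\theta_j(\mu)$ and $\im\theta_j(\mu)$. We take them as $\re Z_j$ and $\im Z_j$.
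\end{proof}

When $c_j=1$, $Z_j$ is a heterodyne outcome. We write $Z=(Z_1,\dots,Z_d)$ and $K:=\sum_lK_l$. The total count $K$ has the distribution
\[
P_N(k)=\binom{k+\nu-1}{k}(1-x_N)^\nu x_N^k ,
\]
and $\E_N$ denotes expectation when the number parameter is $N$.

\section{Quantum region estimation}

\subsection{Formulation of the problem}

We write $\vol$ for the Lebesgue measure on $\C^d$ divided by $\pi^d$. A ball of radius $R$ then has $\vol=R^{2d}/d!$.

As in \cite{WR}, a \textbf{region} $\cR$ consists of a POVM $\M$ on the $m+\nu$ modes, with an arbitrary measurable outcome space $\Omega$, and a measurable set $A\subset\Omega\times\C^d$. On the outcome $\omega$, the section $A_\omega\subset\C^d$ is reported. Ancillas and classical randomization are included in this definition. The region has \textbf{level} $1-\alpha$, where $0<\alpha<1$, if
\[
\Pr\nolimits_{\mu,N}\{\theta(\mu)\in A_\omega\}\ge1-\alpha\qquad(\forall\mu\in\C^m,\ \forall N>0).
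\]
It is \textbf{exact} if equality always holds. Its size is measured by
\[
V_\cR(N):=\sup_{\mu\in\C^m}\E_{\mu,N}\vol(A_\omega).
\]

Let us recall the classical region. Let $\Gamma_d,\Gamma_\nu$ be independent gamma variables with shapes $d,\nu$ and scale $1$, and define $t>0$ and $B$ by
\begin{equation}\label{t}
\Pr\{\Gamma_d>t\Gamma_\nu\}=\alpha,\qquad B:=\binom{d+\nu-1}{d}t^d .
\end{equation}
For $d=1$, this means $(1+t)^{-\nu}=\alpha$ and $B=\nu t$. Suppose that we could observe the amplitudes $(z,z')\in\C^m\times\C^\nu$ in the Gaussian mixture defining (\ref{model}). The $F$ ellipsoid is then the ball with center $\theta(z)$ and squared radius $t|z'|^2$. It is exact, and its expected volume is $(tN)^d\E\Gamma_\nu^d/d!=BN^d$. For $d=1$ we call it Student's disc.

Accordingly, the \textbf{added noise} of a region is defined by
\[
\Delta(\cR):=\sup_{N>0}\big\{(V_\cR(N)/B)^{1/d}-N\big\}.
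\]
A region of level $1-\alpha$ is called \textbf{min-max} if it minimizes $\Delta$ among all regions of that level.

\subsection{Reduction to a sequence of volumes}

For $v\in[0,\infty]$, we define
\[
\Phi(v):=\Pr\{\Gamma_d\le(d!\,v)^{1/d}\}=\int_0^ve^{-(d!\,w)^{1/d}}dw .
\]
This function is continuous, increasing and concave, and $\Phi(\infty)=1$. The largest probability that $Z-\theta(\mu)$ can give to a set of volume $v$ is attained on a superlevel set of its density, and equals $\Phi(v/\Pi(N))$.

\begin{thm}[Reduction theorem]\label{red}
For every region $\cR$ of level $1-\alpha$, there is a sequence $v_0,v_1,\ldots\in[0,\infty]$ such that
\begin{equation}\label{seq}
\E_Nv_K\le V_\cR(N),\qquad \E_N\Phi\Big(\frac{v_K}{\Pi(N)}\Big)\ge1-\alpha\qquad(\forall N>0).
\end{equation}
\end{thm}

The proof is given in the appendix. It is essential that the sequence does not depend on $N$. When $c_1=\dots=c_d$, the second expectation is the coverage probability of the ball with center $Z$ and volume $v_K$. In that case, every region is matched or improved by such a ball, for all $N$ simultaneously.

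\section{Exponential and geometric random variables}

Under the measurement of Lemma \ref{meas}, the squared errors $Y_j:=|Z_j-\theta_j(\mu)|^2$ are exponential with means $N+s_j$, and the counts $K_l$ are geometric with mean $N$. In this section, we compare them by an event whose probability does not depend on $N$.

\subsection{The case of one variable of each kind}

Adding a uniform variable to a discrete statistic is a classical way to obtain an exact level \cite{St}. We need a uniform variable with atoms at its endpoints. For $u>0$ and $s\in[\frac12,1]$, let
\[
\mathcal{U}_{u,s}:=\frac{1}{1+u}\Big((1-s)\delta_0+\mathrm{Leb}|_{[0,u]}+s\,\delta_u\Big).
\]

\begin{lem}\label{offset}
Let $G$ be geometric with mean $N>0$, let $U\sim\mathcal{U}_{u,s}$, and put $\lambda=1/(N+s)$. Then
\[
\E e^{-\lambda uG}\cdot\E e^{-\lambda U}=\frac1{1+u},\qquad \E U=u\Big(\frac12+\frac{2s-1}{2(1+u)}\Big).
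\]
\end{lem}

\begin{proof}
We have $\E e^{-\lambda uG}=\{1+N(1-e^{-\lambda u})\}^{-1}$ and
\[
(1+u)\E e^{-\lambda U}=1-s+(N+s)(1-e^{-\lambda u})+se^{-\lambda u}=1+N(1-e^{-\lambda u}).
\]
Moreover, $(1+u)\E U=u^2/2+su$.
\end{proof}

From now on, we put
\begin{equation}\label{kappa}
\kappa_j:=\frac12+\frac{c_j}{2(1+t)},\qquad V_0(N):=B\prod_{j=1}^d(N+\kappa_j).
\end{equation}
For an independent $U\sim\mathcal{U}_{t,s_j}$, the lemma gives
\begin{equation}\label{step}
\Pr\{Y_j>tK_l+U\}=\frac1{1+t},\qquad \E_N[tK_l+U]=t(N+\kappa_j)\qquad(\forall N>0).
\end{equation}

\subsection{The case of several variables: an elimination procedure}

Take independent offsets $U_{jl}\sim\mathcal{U}_{t,s_j}$ for $1\le j\le d$ and $1\le l\le\nu$. Given two lists $y\in\R_{\ge0}^d$ and $k\in\Z_{\ge0}^\nu$, we start from $(j,l)=(1,1)$ and repeat the following step.
\begin{itemize}
\item[(A)] If $y_j\le tk_l+U_{jl}$, let $q$ be the least nonnegative integer with $y_j\le tq+U_{jl}$. Delete $y_j$, replace $k_l$ by $k_l-q$, and move to $(j+1,l)$.
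\item[(R)] Otherwise, replace $y_j$ by $y_j-tk_l-U_{jl}$, delete $k_l$, and move to $(j,l+1)$.
\end{itemize}
We stop when one list is empty, which takes at most $r:=d+\nu-1$ steps. The pair $(y,k)$ is \textbf{accepted} if the list $y$ becomes empty.

\begin{lem}\label{elim}
The following hold for every $N>0$.
\begin{itemize}
\item[(a)] $(Y_1,\dots,Y_d;K_1,\dots,K_\nu)$ is accepted with probability $1-\alpha$.
\item[(b)] The set of $y\in\R_{\ge0}^d$ for which $(y;K_1,\dots,K_\nu)$ is accepted has expected Lebesgue measure $V_0(N)$.
\item[(c)] Let $\Lambda:=\sum_jy_j-t\sum_lk_l$. If $\Lambda\le-rt$, then $(y,k)$ is accepted. If $(y,k)$ is accepted, then $\Lambda\le rt$.
\end{itemize}
\end{lem}

\begin{proof}
(a) Suppose that the entries present at $(j,l)$ are independent and have their original distributions. The offset $U_{jl}$ has not been used before. By (\ref{step}), step (R) has probability $1/(1+t)$.

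Given $(Y_j,U_{jl})$, step (A) is the event $K_l\ge q$, and on this event $K_l-q$ is again geometric with mean $N$. Given $(K_l,U_{jl})$, step (R) is the event $Y_j>tK_l+U_{jl}$, and on this event the excess is again exponential with mean $N+s_j$. Hence the supposition holds again, conditionally on either step.

By induction, the steps are independent trials in which (A) has probability $t/(1+t)$. Acceptance means that $d$ steps (A) occur before $\nu$ steps (R). Realize the trials as the arrivals of two independent Poisson processes with rates $t$ and $1$. The probability of acceptance is then $\Pr\{\Gamma_d/t<\Gamma_\nu\}=1-\alpha$.

(b) Let $w_{j,l}$ be the expected measure of the accepted $(y_j,\dots,y_d)$ when we start from $(j,l)$ with independent geometric $K_l,\dots,K_\nu$. The boundary values are $w_{d+1,l}=1$ and $w_{j,\nu+1}=0$. Since $K_l-q$ is geometric on step (A), this step contributes
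\[
w_{j+1,l}\int_0^\infty\Pr\{y_j\le tK_l+U_{jl}\}\,dy_j=t(N+\kappa_j)\,w_{j+1,l}.
\]
Step (R) translates the half line $(tK_l+U_{jl},\infty)$ onto $(0,\infty)$, so it contributes $w_{j,l+1}$. Thus
\[
w_{j,l}=t(N+\kappa_j)\,w_{j+1,l}+w_{j,l+1}.
\]
Every accepting path has the weight $\prod_jt(N+\kappa_j)$, and the number of these paths is $\sum_{p=0}^{\nu-1}\binom{d-1+p}{p}=\binom{d+\nu-1}{d}$. Therefore $w_{1,1}=V_0(N)$.

(c) Recompute $\Lambda$ from the remaining entries after each step. Step (R) subtracts $U_{jl}\in[0,t]$. Step (A) subtracts $y_j-tq$, which lies in $[-t,t]$ by the minimality of $q$. The final value is nonpositive on acceptance and positive otherwise. Since there are at most $r$ steps, both claims follow.
\end{proof}

\subsection{A variant of the Neyman-Pearson lemma}

Part (c) says that the procedure is close to a linear rule. We use this through the following form of the Neyman-Pearson argument.

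\begin{lem}\label{NP}
Let $Q$ be a $\sigma$-finite measure and $P$ a probability measure with $dP/dQ$ proportional to $e^{-H}$. Let $\phi,\psi$ take values in $[0,1]$, with $\int\phi\,dQ<\infty$ and $\int\psi\,dP\ge\int\phi\,dP$. If $\phi=1$ on $\{H<0\}$, then
\[
\int\psi\,dQ\ge\int\phi\,dQ-\int\phi\,H_+\,dQ,\qquad H_+:=\max\{H,0\}.
\]
\end{lem}

\begin{proof}
We may assume $\int\psi\,dQ<\infty$. The hypothesis on $P$ gives $\int(\psi-\phi)dQ\ge\int(\psi-\phi)(1-e^{-H})dQ$. The last integrand is nonnegative on $\{H<0\}$ and at least $-\phi H$ on $\{H\ge0\}$.
\end{proof}

\section{Confidence regions for the mean parameter}

\subsection{The case of arbitrary even dimension: $F$ ellipsoid}

We perform the measurement of Lemma \ref{meas}, draw the offsets $U_{jl}$, and report
\[
\big\{\vartheta\in\C^d\ \big|\ (|Z_1-\vartheta_1|^2,\dots,|Z_d-\vartheta_d|^2;K_1,\dots,K_\nu)\text{ is accepted}\big\}.
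\]
We denote this region by $\cR_0$.

\begin{thm}\label{main}
Consider the model $(\ref{model})$ with a parameter of real dimension $2d$, and let $t$, $\kappa_j$ and $V_0$ be given by $(\ref{t})$ and $(\ref{kappa})$.
\begin{itemize}
\item[(i)] The region $\cR_0$ is exact, and its expected volume is $V_0(N)$ for all $\mu$ and $N$.
\item[(ii)] There is a constant $C=C(d,\nu,\alpha)$ such that every region $\cR$ of level $1-\alpha$ satisfies
\[
V_\cR(N)\ge\Big(1-\frac{C}{(N+1)^2}\Big)V_0(N)\qquad(\forall N>0).
\]
\item[(iii)] The region $\cR_0$ is min-max, and $\displaystyle\Delta(\cR_0)=\frac12+\frac{\bar c}{2(1+t)}$.
\item[(iv)] Suppose that $c_1=\dots=c_d$, and write $\kappa=\kappa_1$. Define $R_K$ by
\begin{equation}\label{radius}
R_K^{2d}=t^d\sum_{p=0}^d\binom dp\frac{(\nu+d-1)!}{(\nu+p-1)!}\,\kappa^{d-p}\,K(K-1)\cdots(K-p+1).
\end{equation}
The ball with center $Z$ and radius $R_K$ has level $1-\alpha$ and expected volume $V_0(N)$. Hence it is a min-max region which needs no randomization.
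\end{itemize}
\end{thm}

For $d=1$, (\ref{radius}) reads $R_K^2=t(K+\nu\kappa)$. The one-sample problem is the case $m=d=c_1=1$, which gives the following statement.

\begin{prp}\label{one}
For $\{\rho_{\theta,N}^{\otimes n}\}_{\theta\in\C,N>0}$ with $n\ge2$, put $\nu=n-1$. After the concentrating operator, let $\sqrt n\,\hat\theta$ be the heterodyne outcome of the first mode and $K$ the total photon number of the other modes. Then
\[
\Big\{\vartheta\in\C\ \Big|\ n|\hat\theta-\vartheta|^2\le(\alpha^{-1/\nu}-1)\Big(K+\nu\,\frac{1+\alpha^{1/\nu}}2\Big)\Big\}
\]
is a min-max region of level $1-\alpha$, with added noise $(1+\alpha^{1/\nu})/2$.
\end{prp}

\begin{proof}[Proof of Theorem \ref{main}]
(i) The map $\vartheta\mapsto(|Z_j-\vartheta_j|^2)_j$ carries $\vol$ to the Lebesgue measure on $\R_{\ge0}^d$. Hence (i) follows from Lemma \ref{elim} (a) and (b).

(ii) Take the sequence $(v_k)$ of Theorem \ref{red} and fix $N$. We bound the volume at $N$ by using the coverage at a larger number parameter. Choose $M>N$ with
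\[
(M+1)\log(x_M/x_N)=t .
\]
This is possible because the left side vanishes at $M=N$ and tends to $\infty$ with $M$.

We consider two measures on the space of $(y,K_1,\dots,K_\nu,(U_{jl}))$. Under $Q$, the variable $y$ has Lebesgue measure and the $K_l$ are geometric with mean $N$. Under $P$, the $y_j$ are exponential with means $M+s_j$ and the $K_l$ are geometric with mean $M$. Both are product measures, and the offsets have their usual distribution. Then $dP/dQ$ is proportional to $e^{-H}$, where
\[
H:=\sum_{j=1}^d\frac{y_j}{M+s_j}-\frac{t(K-r)}{M+1}.
\]
Let $\phi$ be the indicator of acceptance, and let $\psi$ be the indicator of
\[
\sum_{j=1}^d\frac{y_j}{M+s_j}\le\Big(\frac{d!\,v_K}{\Pi(M)}\Big)^{1/d}.
\]
By (\ref{seq}) and Lemma \ref{elim},
\begin{align*}
\int\psi\,dQ&=\E_Nv_K\le V_\cR(N), & \int\phi\,dQ&=V_0(N),\\
\int\psi\,dP&=\E_M\Phi\big(v_K/\Pi(M)\big)\ge1-\alpha, & \int\phi\,dP&=1-\alpha .
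\end{align*}
Since $s_j\le1$, we have $(M+1)H\ge\Lambda+rt$. Thus $\phi=1$ on $\{H<0\}$ by Lemma \ref{elim} (c), and Lemma \ref{NP} applies.

It remains to bound $\int\phi H_+dQ$. Put
\[
\bar y:=\sum_jy_j,\qquad b:=t(K+r),\qquad w:=2rt+\frac b{N+1}.
\]
On $\{\phi=1\}$ we have $\bar y\le b$. Since $s_j\ge\frac12$, we also have $\frac{M+1}{M+s_j}\le1+\frac1{N+1}$. Hence $(M+1)H\le w-(b-\bar y)$ on this set. The image of the Lebesgue measure under $y\mapsto\bar y$ has the density $\bar y^{d-1}/(d-1)!$. Therefore
\[
\int\phi H_+\,dQ\le\frac1{N+1}\,\E_N\frac{b^{d-1}w^2}{2(d-1)!}\le C'(N+1)^{d-2}.
\]
In the last step we used that, for each integer $p\ge0$, $\E_N(K+r)^p/(N+1)^p$ is bounded in $N$. The constant $C'$ depends only on $d,\nu,\alpha$. Since $V_0(N)\ge B2^{-d}(N+1)^d$, we obtain (ii).

(iii) Let $\bar\kappa$ be the arithmetic mean of the $\kappa_j$. The inequality of arithmetic and geometric means gives $(V_0(N)/B)^{1/d}\le N+\bar\kappa$, so $\Delta(\cR_0)\le\bar\kappa$. By (ii), every region of level $1-\alpha$ satisfies $(V_\cR(N)/B)^{1/d}\ge N+\bar\kappa-O(1/N)$ as $N\to\infty$. Hence $\Delta(\cR)\ge\bar\kappa$.

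(iv) The set reported by $\cR_0$ is the translate by $Z$ of a set determined by the counts and the offsets. Let $\mathsf v$ be its volume. Since $Z$ is independent of the counts and the offsets, (i) gives
\[
1-\alpha\le\E_N\Phi(\mathsf v/\Pi(N)).
\]
Given $K=k$, the vector $(K_1,\dots,K_\nu)$ is uniformly distributed. Thus $\bar v_k:=\E[\mathsf v\mid K=k]$ does not depend on $N$. By Jensen's inequality, $\E_N\Phi(\bar v_K/\Pi(N))\ge1-\alpha$. As the $s_j$ are equal, this says that the ball with center $Z$ and volume $\bar v_K$ has level $1-\alpha$. Its expected volume is $V_0(N)$.

Finally, $\E_N[K(K-1)\cdots(K-p+1)]=\frac{(\nu+p-1)!}{(\nu-1)!}N^p$, so (\ref{radius}) also gives $\E_NR_K^{2d}/d!=V_0(N)$ for all $N$. Comparing the coefficients of the power series in $x_N$, we get $\bar v_k=R_k^{2d}/d!$.
\end{proof}

\subsection{The case of dimension two: the minimum at each number parameter}

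When $d=1$, the bound in Theorem \ref{main} (ii) can be replaced by the exact minimum. We write $s=s_1$ and $\kappa=\kappa_1$, and let $V^*(N)$ be the infimum of $V_\cR(N)$ over all regions of level $1-\alpha$. The competing regions may be tuned to this $N$, but they must keep their level for all number parameters. The relative entropy of $\rho_{0,N}$ with respect to $\rho_{0,M}$ is
\[
D(N\|M)=N\log\frac NM-(N+1)\log\frac{N+1}{M+1}.
\]

\begin{thm}\label{env}
Let $d=1$. For every $N>0$,
\begin{equation}\label{envelope}
V^*(N)=\max_{M>0}\,(M+s)\Big(\log\frac1\alpha-\nu D(N\|M)\Big).
\end{equation}
The infimum is attained by a disc $|Z-\vartheta|^2\le uK+a$, with constants $u,a>0$ depending on $N$. No region of level $1-\alpha$ attains $V^*$ at two different values of $N$.
\end{thm}

In particular, a uniformly smallest region does not exist, which is the reason for using a min-max criterion. The next proposition bounds the loss of the min-max disc at each $N$.

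\begin{prp}\label{gap}
Let $d=c_1=1$. For every $N>0$,
\[
0\le\nu t(N+\kappa)-V^*(N)\le\frac{\nu}{N+1}\min\Big\{\frac{t^2}8,\frac{t^3e^t}6\Big\}.
\]
\end{prp}

\begin{proof}[Proof of Theorem \ref{env}]
Let $b_N(M)$ be the function maximized in (\ref{envelope}). For a real sequence $(v_k)$ which is bounded below and has $\E_Nv_K<\infty$, put
\[
\eta(M):=\E_Me^{-v_K/(M+s)}=\E_N\exp\Big(-\frac{v_K}{M+s}+\log\frac{P_M(K)}{P_N(K)}\Big).
\]
Since $\E_N\log(P_N(K)/P_M(K))=\nu D(N\|M)$, Jensen's inequality gives the usual change of measure bound
\begin{equation}\label{jensen}
\log\frac{\eta(M)}\alpha\ge\frac{b_N(M)-\E_Nv_K}{M+s}.
\end{equation}
Equality holds if and only if $v_k$ is affine in $k$ with slope $(M+s)\log(x_M/x_N)$.

For $d=1$ we have $\Phi(v)=1-e^{-v}$. Hence the sequence of Theorem \ref{red} satisfies $\eta(M)\le\alpha$ for all $M$, and (\ref{jensen}) yields $V_\cR(N)\ge\sup_Mb_N(M)$.

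We next attain this bound. The function $b_N$ tends to $-\infty$ as $M\to0$ and as $M\to\infty$. Also, $b_N(M)<b_N(N)$ for $M<N$, and $b_N'(N)=\log(1/\alpha)>0$. Thus $b_N$ has a maximizer $M_*>N$. Put
\[
u:=(M_*+s)\log(x_{M_*}/x_N)>0,\qquad a:=b_N(M_*)-u\nu N,\qquad v_k:=uk+a .
\]
Then $\E_Nv_K=b_N(M_*)$, and both sides of (\ref{jensen}) vanish at $M_*$. Both sides are smooth in $M$ and the inequality holds for all $M$, so their derivatives agree at $M_*$. The right side has a maximum there. Therefore
\[
\eta(M_*)=\alpha,\qquad\eta'(M_*)=0 .
\]
On the other hand, Lemma \ref{offset} with $U\sim\mathcal{U}_{u,s}$ and $\lambda=1/(M+s)$ gives
\begin{equation}\label{concave}
\log\eta(M)=-a\lambda-\nu\log(1+u)-\nu\log\E e^{-\lambda U}.
\end{equation}
This is strictly concave in $\lambda$, because $U$ is not constant. Hence $M_*$ is the unique maximizer of $\eta$, and $\eta\le\alpha$ everywhere. The vanishing of the derivative of (\ref{concave}) at $M_*$ also shows that $a=\nu\,\E[Ue^{-\lambda U}]/\E e^{-\lambda U}>0$. So the disc $|Z-\vartheta|^2\le uK+a$ has the coverage probability $1-\eta(M)\ge1-\alpha$ for every $M$, and its expected volume at $N$ is $b_N(M_*)$.

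Finally, suppose that $\cR$ attains $V^*$ at $N_1$ and $N_2$, and take its sequence from Theorem \ref{red}. For each of the two values, equality must hold in (\ref{jensen}) at the corresponding $M_*$. Hence the sequence coincides with both affine sequences constructed above. They then have the same slope $u$ and the same function $\eta$, and so the same $M_*$. The definition of $u$ gives $N_1=N_2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{gap}]
The first inequality follows from Theorem \ref{main} (i). For the second, take $v_k=t(k+\nu\kappa)$ and $M>N$ with $(M+1)\log(x_M/x_N)=t$. Then (\ref{jensen}) is an equality. Let $U\sim\mathcal{U}_{t,1}$ and $\lambda=1/(M+1)<1/(N+1)$. Using (\ref{concave}), $\E U=t\kappa$ and $\alpha=(1+t)^{-\nu}$, we get
\[
\nu t(N+\kappa)-V^*(N)\le\E_Nv_K-b_N(M)=\frac\nu\lambda\log\E e^{-\lambda(U-\E U)}.
\]
Since $U\in[0,t]$, Hoeffding's lemma \cite{Hoe} bounds the logarithm by $\lambda^2t^2/8$. Moreover, $W:=t-U\in[0,t]$ satisfies $\E W^2\le t^3/3$. As $\lambda\le1$,
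\[
\log\E e^{\lambda W}\le\E e^{\lambda W}-1\le\lambda\E W+\lambda^2e^tt^3/6 ,
\]
which gives the other bound.
\end{proof}

\section{Comparison with the heterodyne measurement}

The usual procedure applies the heterodyne measurement to every mode and computes the classical $F$ ellipsoid. Its expected volume is $B(N+1)^d$, so its added noise is $1$. Since every $\kappa_j$ is less than $1$, the region $\cR_0$ has the same coverage probability and a strictly smaller expected volume for all $\mu$ and $N$. Table \ref{t2} shows the size of the gain in the setting of Proposition \ref{one}.

\begin{table}[htb]
\begin{center}
\begin{tabular}{|l||c|c|c|c|}\hline
Number of copies $n$ & 2 & 3 & 5 & 10\\ \hline\hline
Added noise $\kappa$ & 0.525 & 0.612 & 0.736 & 0.858\\ \hline
$(N+\kappa)/(N+1)$ at $N=1/9$ & 0.57 & 0.65 & 0.76 & 0.87\\ \hline
\end{tabular}
\end{center}
\caption{The min-max disc at $\alpha=0.05$. The last row is the ratio of its expected area to that of the heterodyne procedure.}
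\label{t2}
\end{table}

The two procedures also differ for large samples. Let $d=c_1=1$, fix $\alpha$ and let $\nu\to\infty$, so that $t\sim\nu^{-1}\log(1/\alpha)$. The heterodyne procedure exceeds $V^*(N)$ by at least
\[
\nu t(1-\kappa)=\frac{\nu t^2}{2(1+t)}\sim\frac{(\log\alpha)^2}{2\nu}.
\]
By Proposition \ref{gap}, the min-max disc exceeds $V^*(N)$ by only $O(\nu^{-2})$, uniformly in $N$.

\section{Relation to the quantum $t$ test}

In this section, $m=d=c_1=1$ and $\theta=\mu$. The quantum $t$ test \cite[Section 5.2]{KH} of the hypothesis $\theta=\theta_0$ is performed as follows. We shift the first mode by $-\theta_0$ and measure the photon numbers $(J,K_1,\dots,K_\nu)$. Among the lattice points with the observed value of $J+K$, which we call a shell, the test rejects the fraction $\alpha$ with the largest $J$, with randomization at the boundary. Under the null hypothesis the points of a shell are equally likely, so the size is $\alpha$ for every $N$.

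Let $\beta_{\theta_0}(\theta,N)$ be the probability that this test accepts. A region which inverts these tests would have the expected volume
\[
V_{\rm test}(N):=\frac1\pi\int_\C\beta_{\theta_0}(\theta,N)\,d\theta_0 ,
\]
which does not depend on $\theta$.

\begin{thm}\label{test}
For fixed $\nu$ and $\alpha$, as $N\to\infty$,
\[
V_{\rm test}(N)=\nu t\Big(N+\frac12\Big)+O\Big(\frac1N\Big),\qquad
V^*(N)-V_{\rm test}(N)\to\frac\nu2\big(1-\alpha^{1/\nu}\big).
\]
Consequently, no region of level $1-\alpha$ satisfies $\Pr_{\theta,N}\{\theta_0\in A_\omega\}\le\beta_{\theta_0}(\theta,N)$ for all $\theta_0\ne\theta$ and all $N$.
\end{thm}

\begin{proof}
Let $Q$ be the product measure under which $J$ has the counting measure on $\Z_{\ge0}$, the $K_l$ are geometric with mean $N$, and $\xi_1,\dots,\xi_\nu$ are uniform on $[0,1)$. Let $\psi(J,K)$ be the probability that the test accepts, given the counts. Since $\pi^{-1}\int\rho_{z,N}\,dz=I$, we have $V_{\rm test}(N)=\int\psi\,dQ$.

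We compare $\psi$ with the indicator $\phi$ of
\[
J<L_1+\dots+L_\nu,\qquad L_l:=\lfloor tK_l+(1+t)\xi_l\rfloor .
\]
Consider the null hypothesis with any number parameter $M$. Given $J+K_1$, the variable $K_1+\xi_1$ is uniform on $[0,J+K_1+1)$. Hence
\[
\E_Mx_M^{L_1}=\Pr\{J\ge L_1\}=\Pr\Big\{K_1+\xi_1<\frac{J+K_1+1}{1+t}\Big\}=\frac1{1+t}.
\]
So $\phi$ rejects with probability $\prod_l\E_Mx_M^{L_l}=\alpha$ for every $M$.

Next, put $W:=(1+t)(K_1+\xi_1)$ and let $\{W\}$ be its fractional part. Then $L_1=W-K_1-\{W\}$, and
\[
\int\phi\,dQ=\nu\,\E_NL_1=\nu t\Big(N+\frac12\Big)+\nu\,\E_N\Big[\frac12-\{W\}\Big].
\]
The density of $W$ on $[0,\infty)$ is nonincreasing and at most $1/(N+1)$. The function $\int_0^w(\frac12-\{w'\})dw'$ takes values in $[0,\frac18]$. By integration by parts, the last expectation lies between $0$ and $1/(8(N+1))$.

Since $\phi$ has size $\alpha$ for every $M$, a comparison of the coefficients in $x_M$ shows that its average over $\xi$ and over each shell is $1-\alpha$. The same holds for $\psi$. Within a shell, the $Q$-mass of a point is proportional to $x_N^K$ and thus increases with $J$. As $\psi$ accepts the points with the smallest $J$, we get $\int\psi\,dQ\le\int\phi\,dQ$.

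For the opposite bound, let $P$ be the null distribution with $x_M=x_N^{1/(1+t)}$. Then $dP/dQ$ is proportional to $e^{-H}$, where
\[
H=\lambda(J-tK+\nu),\qquad\lambda=\log(1/x_M)\le1/N .
\]
We have $tK-\nu<\sum_lL_l<tK+\nu(1+t)$. Hence $\phi=1$ on $\{H<0\}$, and $H<\lambda w$ on $\{\phi=1\}$, where $w:=\nu(2+t)$. For each $K$, at most $w+1$ values of $J$ satisfy $0\le H<\lambda w$. Lemma \ref{NP} now gives $\int\psi\,dQ\ge\int\phi\,dQ-w(w+1)/N$. This proves the first formula.

The second formula follows from Proposition \ref{gap}, because $t(\kappa-\frac12)=\frac12(1-\alpha^{1/\nu})$. A region with the stated property would satisfy $V_\cR(N)\le V_{\rm test}(N)$ by Tonelli's theorem. This contradicts $V_\cR(N)\ge V^*(N)$ for large $N$.
\end{proof}

The constant $1/2$ in Theorem \ref{test} is also the minimum added noise for commuting quadratures in Theorem \ref{main}. In the one-sample problem, the remaining term $\alpha^{1/\nu}/2$ is thus the cost of deciding on all candidate values by a single measurement.

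\section{Conclusion}

We have determined min-max confidence regions for even-dimensional linear parameters of quantum Gaussian states with a common unknown number parameter. Their expected volume is given by the classical formula, with the variance in the $j$-th plane increased by $\frac12+\frac{c_j}{2(1+t)}$. For the complex mean of one sample, the optimal disc requires only beam splitters, one heterodyne measurement and photon counting. It is smaller on average than the heterodyne procedure for every parameter value, and the quantum $t$ tests cannot be inverted to improve on it.

Two questions are not settled here. Our elimination procedure uses exponential variables, so it does not cover parameters of odd real dimension, such as a single quadrature. Also, for $d\ge2$ we have determined the minimum expected volume at a given $N$ only up to a relative error of order $(N+1)^{-2}$.

\appendix
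\section{Appendix}

\subsection{Two lemmas on quantum Gaussian states}

We use the following result.

\begin{prp}[{\cite[Proposition 4]{GHM}}]\label{ghm}
Let $N_1,\dots,N_d>0$. For a state $\tau$ on $d$ modes, let $p_\tau(z):=\Tr\tau\bigotimes_j\rho_{z_j,N_j}$, which is a probability density with respect to $\vol$. Let $p_0$ be this density for the vacuum state. Then
\[
\int f(p_\tau)\,d\vol\ge\int f(p_0)\,d\vol
\]
for every concave function $f$ on $[0,1]$ with $f(0)=0$.
\end{prp}

\begin{lem}\label{conc}
Let $\tau$ be a state on $m$ modes, and let $\zeta\in\C^m$ have the Lebesgue density $\pi^{-m}\Tr\tau\rho_{\zeta,N}$. For every Borel set $A\subset\C^d$,
\[
\Pr\{\theta(\zeta)\in A\}\le\Phi\big(\vol(A)/\Pi(N)\big).
\]
\end{lem}

\begin{proof}
The variable $\zeta$ is the heterodyne outcome of $\tau$ plus independent Gaussian noise with the density $g_N$ in each mode. Hence
\begin{equation}\label{char}
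\E e^{i\re\langle h,\zeta\rangle}=e^{-(N+\frac12)|h|^2/4}\Tr\tau e^{iX(h)} .
\end{equation}
Assume first that all $c_j$ are positive. By (\ref{frame}) and (\ref{ccr}), the operators $X(e_j)/\sqrt{c_j}$ and $X(f_j)/\sqrt{c_j}$ generate the Weyl relations of $d$ modes. By the Stone-von Neumann theorem, $\tau$ induces a state $\tau'$ of these modes. Define $N_j>0$ by $N_j+\frac12=(N+\frac12)/c_j$. Comparing (\ref{char}) with the same formula for $\tau'$, we see that $\zeta':=(\theta_j(\zeta)/\sqrt{c_j})_j$ has the density $p_{\tau'}$.

The event $\theta(\zeta)\in A$ is the event $\zeta'\in A'$ for a set with $\vol(A')=\vol(A)/\prod_jc_j$. We may assume that this volume is positive and finite. The density $p_0(z)=\prod_j\pi g_{N_j+1}(z_j)$ is Gaussian, so we can choose $\lambda$ with $\vol\{p_0>\lambda\}=\vol(A')$. Proposition \ref{ghm} with $f(x)=\min\{x,\lambda\}$ gives $\int(p_{\tau'}-\lambda)_+d\vol\le\int(p_0-\lambda)_+d\vol$. Therefore
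\begin{align*}
\int_{A'}p_{\tau'}\,d\vol&\le\lambda\vol(A')+\int(p_0-\lambda)_+\,d\vol\\
&=\int_{\{p_0>\lambda\}}p_0\,d\vol=\Phi\Big(\frac{\vol(A')}{\prod_j(N_j+1)}\Big).
\end{align*}
Since $c_j(N_j+1)=N+s_j$, this is the claim.

If some $c_j$ vanish, replace the corresponding $f_j$ by $\sqrt{1-\epsilon^2}f_j+i\epsilon e_j$. The new vectors are orthonormal and satisfy (\ref{frame}) with these $c_j$ replaced by $\epsilon$. As $\epsilon\to0$, the new parameter converges to $\theta$ pointwise, so Fatou's lemma gives the claim for open $A$. The general case follows from the outer regularity of $\vol$.
\end{proof}

The next identity is a Gaussian instance of the known duality between an ensemble and its square-root measurement.

\begin{lem}\label{post}
For $0<N<S$, put
\[
N':=\frac{N(S+1)}{S-N},\qquad\gamma:=\frac{\sqrt{S(S+1)}}{S-N}.
\]
Then, for every $\mu\in\C$,
\[
g_{S-N}(\mu)\,\rho_{\mu,N}=\frac{\gamma^2}\pi\,\rho_{0,S}^{1/2}\,\rho_{\gamma\mu,N'}\,\rho_{0,S}^{1/2}.
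\]
\end{lem}

\begin{proof}
We have $(z|\rho_{\mu,N}|z)=\pi g_{N+1}(z-\mu)$, $N'+1=S(N+1)/(S-N)$, and
\[
\rho_{0,S}^{1/2}|z)=(S+1)^{-1/2}e^{-|z|^2/(2(S+1))}\,|\sqrt{x_S}\,z).
\]
Substituting these, we find that both sides have the expectation
\[
\frac{1}{\pi(S-N)(N+1)}\exp\Big(-\frac{|\mu|^2}{S-N}-\frac{|z-\mu|^2}{N+1}\Big)
\]
in $|z)$. A bounded operator is determined by its expectations in the coherent vectors.
\end{proof}

\subsection{Proof of the reduction theorem}

\begin{proof}[Proof of Theorem \ref{red}]
Let $\sigma_k$ be the maximally mixed state on the $k$-photon subspace of the residual modes, so that $\rho_{0,N}^{\otimes\nu}=\sum_kP_N(k)\sigma_k$. Define a POVM $\M_k$ on the first $m$ modes by $\Tr\rho\,\M_k(F)=\Tr(\rho\otimes\sigma_k)\M(F)$. For $S>0$, let $\bar\rho_S$ be the tensor product of $m$ copies of the one-mode state $\rho_{0,S}$, and put
\[
Q_{S,k}(F):=\Tr\bar\rho_S\M_k(F),\qquad v_k^S:=\int\vol(A_\omega)\,Q_{S,k}(d\omega)\in[0,\infty].
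\]
The map $F\mapsto\bar\rho_S^{1/2}\M_k(F)\bar\rho_S^{1/2}$ is a positive trace class valued measure with variation $Q_{S,k}$. The trace class is a separable dual space, and hence has the Radon-Nikodym property \cite{DU}. Thus this measure has a density $\tau_\omega$ with respect to $Q_{S,k}$, and $\tau_\omega$ is a state for almost all $\omega$. None of these objects depends on $N$.

Fix $N<S$ and draw $\mu$ from the prior density $\prod_lg_{S-N}(\mu_l)$. The average of $\rho_{\mu,N}$ is then $\bar\rho_S$. Averaging the expected volume, we obtain
\begin{equation}\label{a1}
\sum_kP_N(k)\,v_k^S\le V_\cR(N).
\end{equation}
The joint distribution of $(\mu,\omega)$ is the mixture, with weights $P_N(k)$, of the measures
\[
\prod_lg_{S-N}(\mu_l)\,d\mu\ \Tr\rho_{\mu,N}\M_k(d\omega)
=\frac{\gamma^{2m}}{\pi^m}\Tr\big(\tau_\omega\rho_{\gamma\mu,N'}\big)\,d\mu\ Q_{S,k}(d\omega).
\]
Here the equality follows from Lemma \ref{post}. Thus, given $k$ and $\omega$, the variable $\zeta=\gamma\mu$ has the density considered in Lemma \ref{conc}, with $N'$ in place of $N$. The event $\theta(\mu)\in A_\omega$ is the event $\theta(\zeta)\in\gamma A_\omega$. Averaging the coverage probability, and using Lemma \ref{conc} and the concavity of $\Phi$, we get
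\begin{equation}\label{a2}
\begin{split}
1-\alpha&\le\sum_kP_N(k)\int\Phi\Big(\frac{\gamma^{2d}\vol(A_\omega)}{\Pi(N')}\Big)Q_{S,k}(d\omega)\\
&\le\sum_kP_N(k)\,\Phi\Big(\frac{\gamma^{2d}v_k^S}{\Pi(N')}\Big).
\end{split}
\end{equation}

By a diagonal argument, there is a sequence of values $S\to\infty$ along which $v_k^S$ converges in $[0,\infty]$ for every $k$. Let $v_k$ be the limit. This choice does not involve $N$. For each fixed $N$, we have $N'\to N$ and $\gamma\to1$. Fatou's lemma in (\ref{a1}) and dominated convergence in (\ref{a2}) give (\ref{seq}).
\end{proof}

\end{document}
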